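\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Multiplicative Second Order Value Iteration\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order value iteration solves a discounted Markov Decision Process (MDP) by applying the Newton-Raphson method to a Bellman equation smoothed with a parameter $N$. The known constants in its second order estimate grow like $NH$, where $H$ is the effective horizon. We propose a multiplicative scheme with the same limit and the same cost per iteration. It converges from every input, and its scaled max-norm error $x_n$ satisfies $x_{n+1}\le x_n-\log(1+x_n)$ at every step. Its second order constant is therefore $N/2$, whatever the discount factor and the size of the MDP. We then show that no analysis of the earlier method can match this guarantee. For rewards in $[0,1]$, that method needs $\Theta\big(H\log(1+N)+\log\log\frac{1}{N\eps}\big)$ iterations in the worst case to reach accuracy $\eps$, while the new scheme needs $O\big(H\log(1+\frac{N}{\log(1+NH)})+\log\log\frac{1}{N\eps}\big)$. When $N$ is increased along the iteration, the new scheme converges to the exact optimal value function, at rate $1-\Omega(H^{-1}\log H)$ for a fixed number of actions.
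\end{abstract}

\section{Introduction}
The optimal value function of a discounted MDP is the fixed point of the Bellman operator. Value iteration approaches it at a linear rate equal to the discount factor $\g$, which is slow when $\g$ is close to one. This is the regime in which a Newton-Raphson step, and the linear system that comes with it, can be worth its cost.

Kamanchi, Diddigi and Bhatnagar \cite{kdb} replace the maximum in the successive relaxation Q-Bellman equation by a log-sum-exp with parameter $N$, and apply the Newton-Raphson method to the result. They call this Generalized Second Order Value Iteration (G-SOVI) and prove that it converges globally and with order two. The constant in their estimate is proportional to $1/(1-\g)$, and later analyses retain this factor. The guarantee thus weakens in the regime for which the method is intended.

In this work, we apply the Newton-Raphson method to the same equation, written in the variables $e^{NQ}$. We call the resulting scheme Multiplicative Second Order Value Iteration (M-SOVI). The exponential change of variables turns a convex operator into a concave one, and the iterates descend to the solution. We find the exact worst-case error of M-SOVI, and it gives a second order estimate in which $\g$ does not appear.

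A better upper bound does not by itself show that a method is faster. We therefore also determine the worst-case number of G-SOVI iterations up to absolute constants, jointly in the discount factor, the smoothing parameter and the accuracy. For fixed $N$ and fixed accuracy, it exceeds that of M-SOVI by a factor of order at least $\log\frac1{1-\g}$.

\section{Related Work And Our Contributions}
Policy iteration was identified with the Newton-Kantorovich method in \cite{pb}. The smoothed version appears in \cite{rust}, and \cite{kdb} combines it with the successive relaxation of \cite{reetz}. Without relaxation, G-SOVI is soft policy iteration \cite{li}, which converges linearly with rate $\g$ \cite{geist}. Local quadratic convergence is proved in \cite{cen} under an assumption on a stationary distribution. In \cite{liu} and \cite{li} it is proved without that assumption, with a dimension-free constant of order $N/(1-\g)$. These are the closest results that we know. In \cite[Theorem 6.13]{liu}, for example, the quadratic phase starts at accuracy $2(1-\g)/(N\g^2)$. With $H=1/(1-\g)$ and rewards in $[0,1]$, the linear rate guarantees this accuracy after $O(H\log(NH^2))$ iterations. A locally convergent third order variant is also given in \cite{li}. On the negative side, exact policy iteration can take exponentially many steps \cite{fearnley,zy}, and the dimension-free rate $\g$ is optimal for policy mirror descent \cite{johnson}. These lower bounds concern the unsmoothed problem and do not cover a prescribed value of $N$.

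Several of our tools have earlier sources. The variables $e^{NQ}$ are those of linearly solvable MDPs \cite{todorov}, although with discounting and general transitions the equation stays nonlinear. Monotonicity of Newton iterates under convexity is classical \cite{or}. The idea of repeatedly improving an upper bound through an easier relaxed problem also occurs in the information relaxation method of \cite{chen}. The exponential test function in Lemma~\ref{l:add} is a standard device for equations with quadratic growth \cite{kob}, and Lemma~\ref{l:slow} uses potential-based reward shaping \cite{ng}.

Our contributions are as follows.
\begin{itemize}
\item We propose M-SOVI, prove its global convergence and compute its exact worst-case error. The second order constant is $N/2$, which removes the factor $1/(1-\g)$ from the estimates of \cite{kdb,liu,li} (Theorem~\ref{t:main}).
\item We give an explicit iteration bound that does not involve the numbers of states and actions (Theorem~\ref{t:count}). For $N=1$, it replaces the $O(H\log H)$ iterations above by $O(H/\log H)$.
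\item We remove the smoothing error by increasing $N$ geometrically (Theorem~\ref{t:anneal}).
\item We prove matching upper and lower bounds for G-SOVI (Theorem~\ref{t:gsovi}). For $N=1$ it needs $\Theta(H)$ iterations to reach a constant accuracy, so M-SOVI is strictly faster in the worst case.
\end{itemize}

\section{Background and Preliminaries}
Let $(S,A,p,r,\g)$ be a finite MDP with transition probabilities $p(j|i,a)$, expected rewards $r(i,a)$, discount factor $\g\in[0,1)$ and optimal value function $V^*$. We write $\|\cdot\|$ for the max-norm and $\log$ for the natural logarithm. Inequalities, products and scalar functions of vectors are taken componentwise, and a scalar also denotes the corresponding constant vector.

As in \cite{kdb}, fix $N>0$ and a relaxation parameter $w$ with
\[
0<w\le w^*=\frac{1}{1-\g\min_{i,a}p(i|i,a)}.
\]
The choice $w=1$ is always allowed. Put
\begin{equation}\label{e:q}
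\rho=1-w+w\g,\qquad H=\frac1{1-\rho}=\frac1{w(1-\g)},\qquad
\rho\,q(j|i,a)=w\g\,p(j|i,a)+(1-w)\one\{j=i\}.
\end{equation}
We leave out the trivial case $\rho=0$. The condition $w\le w^*$ then says that $q$ is a transition kernel. For $V\in\R^S$, write $qV(i,a)=\sum_jq(j|i,a)V(j)$. For $Q\in\R^{S\times A}$, define
\[
g_N(Q)(i)=\frac1N\log\sum_{a}e^{NQ(i,a)},\qquad
\pi_Q(a|i)=\frac{e^{NQ(i,a)}}{\sum_be^{NQ(i,b)}}.
\]
The smoothed operator of \cite{kdb} and its Jacobian are
\[
UQ=wr+\rho\,q\,g_N(Q),\qquad J(Q)\big((i,a),(j,b)\big)=\rho\,q(j|i,a)\,\pi_Q(b|j).
\]
The matrix $J(Q)$ is non-negative with row sums $\rho$. The operator $U$ is monotone and satisfies $U(Q+c)=UQ+\rho c$ for scalars $c$. Hence it is a $\rho$-contraction, with a unique fixed point $Q'$. Iterating $U$ shows that
\begin{equation}\label{e:comp}
UQ\le Q\ \Rightarrow\ Q'\le Q,\qquad\qquad Q\le UQ\ \Rightarrow\ Q\le Q'.
\end{equation}

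G-SOVI is the Newton-Raphson method for $Q-UQ=0$:
\begin{equation}\label{e:gsovi}
Q_{n+1}=Q_n-\big(I-J(Q_n)\big)^{-1}(Q_n-UQ_n).
\end{equation}
Theorems 2 and 3 of \cite{kdb} show that $Q_n\to Q'$ and that $\|Q_{n+1}-Q'\|\le\frac32LH\|Q_n-Q'\|^2$, where $L$ is a Lipschitz constant of $J$. For either algorithm in this paper, we denote the scaled error by
\[
x_n=N\|Q_n-Q'\|.
\]

\section{Proposed Algorithm}
In the variables $Z=e^{NQ}$, the equation $Q=UQ$ reads $Z=\Phi(Z)$, where
\[
\Phi(Z)(i,a)=e^{Nwr(i,a)}\prod_{j}\Big(\sum_bZ(j,b)\Big)^{\rho q(j|i,a)}.
\]
The Jacobian of $\Phi$ is $\operatorname{diag}(\Phi(Z))\,J(Q)\operatorname{diag}(Z)^{-1}$. Write the next Newton-Raphson iterate as $Zy$. The factor $y$ then solves the linear system
\begin{equation}\label{e:y}
y=e^{-N(Q-UQ)}\big(1-\rho+J(Q)y\big).
\end{equation}
This gives Algorithm~\ref{a:m}. Its first step adds a constant to the input so that $UQ_0\le Q_0$.

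\begin{algorithm}[ht]
\caption{Multiplicative Second Order Value Iteration (M-SOVI)}\label{a:m}
\textbf{Input:} MDP $(S,A,p,r,\g)$, parameters $N>0$ and $0<w\le w^*$, any vector $\widehat Q$, number of iterations Iter
\begin{algorithmic}[1]
\State $Q_0=\widehat Q+H\max_{i,a}(U\widehat Q-\widehat Q)(i,a)$
\For{$n=0,\dots,\text{Iter}-1$}
\State $D_n=\operatorname{diag}\big(e^{-N(Q_n-UQ_n)}\big)$
\State solve $\big(I-D_nJ(Q_n)\big)y_n=(1-\rho)D_n\one$
\State $Q_{n+1}=Q_n+\frac1N\log y_n$
\EndFor
\State \textbf{return} $Q_{\text{Iter}}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration evaluates $U$ and $J$ once and solves one linear system. This system has the same size and sparsity pattern as the one in \eqref{e:gsovi}. The two algorithms therefore have the same time and space complexity per iteration.
\end{remark}

\section{Convergence Analysis}
Replacing $Q$ by $NQ$ and $r$ by $Nwr$ turns the operator into
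\begin{equation}\label{e:scaled}
UQ=r+\rho\,q\,g(Q),\qquad g=g_1.
\end{equation}
Both algorithms commute with this rescaling, and the errors $x_n$ are unchanged. All lemmas are stated for the scaled form \eqref{e:scaled}. The theorems are stated in the original units.

\begin{lemma}\label{l:sand}
For all $Q,d\in\R^{S\times A}$,
\[
J(Q)d\ \le\ U(Q+d)-UQ\ \le\ \log\big(1-\rho+J(Q)e^{d}\big).
\]
\end{lemma}
\begin{proof}
The $(i,a)$ entry of the middle term is
\[
(1-\rho)\log1+\sum_j\rho\,q(j|i,a)\log\sum_b\pi_Q(b|j)e^{d(j,b)}.
\]
Jensen's inequality for the average over $b$ gives the lower bound. Jensen's inequality with the weights $1-\rho$ and $\rho q(j|i,a)$ gives the upper bound.
\end{proof}

\begin{lemma}\label{l:mono}
Suppose that $\delta=Q-UQ\ge0$, and let $J=J(Q)$. Then \eqref{e:y} has a unique solution $y$, it satisfies $0<y\le1$, and for every vector $\bar y$,
\begin{equation}\label{e:super}
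\bar y\ge e^{-\delta}(1-\rho+J\bar y)\quad\Rightarrow\quad y\le\bar y.
\end{equation}
Moreover, $Q_+=Q+\log y$ satisfies $UQ_+\le Q_+$ and $Q'\le Q_+\le Q$.
\end{lemma}
\begin{proof}
Let $D=\operatorname{diag}(e^{-\delta})$. The matrix $DJ$ is non-negative with row sums at most $\rho$. So $(I-DJ)^{-1}=\sum_{k\ge0}(DJ)^k$ exists and is non-negative. This proves existence, uniqueness, $y\ge(1-\rho)e^{-\delta}>0$ and \eqref{e:super}. Taking $\bar y=1$ gives $y\le1$. Lemma~\ref{l:sand} with $d=\log y$ gives
\[
UQ_+\le UQ+\log(1-\rho+Jy)=UQ+\delta+\log y=Q_+.
\]
Finally, $Q'\le Q_+$ by \eqref{e:comp}.
\end{proof}

The next lemma is the main step. It compares $y$ with an affine function of the unknown error, and so avoids any bound on the norm of an inverse matrix. For $x\ge0$, define
\[
\chi_H(x)=x-\log\big(1+H(e^{x/H}-1)\big).
\]

\begin{lemma}\label{l:key}
In the setting of Lemma~\ref{l:mono}, $\|Q_+-Q'\|\le\chi_H(\|Q-Q'\|)$.
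\end{lemma}
\begin{proof}
Let $h=Q-Q'\ge0$ and $x=\|h\|$. We may assume $x>0$. Put
\[
c=\frac{e^x-e^{\rho x}}{x(e^x-\rho e^{\rho x})}>0,\qquad \phi(t)=e^t(1-ct).
\]
Direct substitution gives
\[
\phi(\rho x)=\phi(x)=\frac{(1-\rho)e^x}{e^{x/H}-\rho}=e^{\chi_H(x)}.
\]
The derivative $e^t(1-c-ct)$ changes sign once, from positive to negative. By Rolle's theorem, it does so in $(\rho x,x)$. Thus $\phi$ increases on $(-\infty,\rho x]$, and $\phi\ge\phi(\rho x)$ on $[\rho x,x]$. It follows that
\begin{equation}\label{e:phi}
\phi(s)\le\phi(t)\quad\text{whenever } s\le t\le x\text{ and }s\le\rho x.
\end{equation}

Let $m=h-\delta=UQ-Q'$. Then $m\le h$, and Lemma~\ref{l:sand} with $d=-h$ gives $m\le Jh\le\rho x$. Take $\bar y=1-ch$, so that $1-\rho+J\bar y=1-cJh\le1-cm$. By \eqref{e:phi},
\[
e^{-\delta}(1-\rho+J\bar y)\ \le\ e^{-h}\phi(m)\ \le\ e^{-h}\phi(h)=\bar y.
\]
Hence $y\le\bar y$ by \eqref{e:super}. Inserting this bound into the right side of \eqref{e:y} gives $y\le e^{-h}\phi(m)$. Therefore
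\[
1\le e^{Q_+-Q'}=e^hy\le\phi(m)\le\phi(\rho x)=e^{\chi_H(x)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:main}
For every finite MDP, every $N>0$, every $0<w\le w^*$ and every input $\widehat Q$, the M-SOVI iterates are well defined and decrease to $Q'$. For all $n\ge0$,
\begin{equation}\label{e:rec}
x_{n+1}\ \le\ \chi_H(x_n)\ \le\ \min\{\rho x_n,\ x_n-\log(1+x_n)\}.
\end{equation}
In particular,
\[
\|Q_{n+1}-Q'\|\le\frac N2\,\|Q_n-Q'\|^2 .
\]
For all admissible $\g,w,N$ and every $x_0\ge0$, there is a two-state MDP on which $x_{n+1}=\chi_H(x_n)$ for all $n$.
\end{theorem}
\begin{proof}
For a scalar $c$, we have $U(\widehat Q+c)-(\widehat Q+c)=U\widehat Q-\widehat Q-c/H$. So Step 1 ensures $UQ_0\le Q_0$. By induction, Lemmas~\ref{l:mono} and~\ref{l:key} apply at every iteration. The quantity $H(e^{x/H}-1)$ is at least $e^{x/H}-1$ and at least $x$. This proves the second inequality in \eqref{e:rec}, and hence convergence. The second order estimate follows from $x-\log(1+x)\le x^2/2$.

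For the last claim, take two absorbing states with rewards $0$ and $x_0/(NwH)$, and let $\widehat Q=0$. After Step 1 the scaled error is $x_0$ in the first state and $0$ in the second, where it stays $0$. In the first state, \eqref{e:y} reads $y=e^{-x_n/H}(1-\rho+\rho y)$. Its solution satisfies $x_n+\log y=\chi_H(x_n)$.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} also gives a stopping rule that does not involve $\g$. Since $\log(1+x_n)\le x_n-x_{n+1}\le N\|Q_n-Q_{n+1}\|$, we have
\[
\|Q_n-Q'\|\le\frac1N\big(e^{N\|Q_n-Q_{n+1}\|}-1\big).
\]
\end{remark}

We now turn \eqref{e:rec} into an iteration count.

\begin{lemma}\label{l:count}
Let $(x_n)$ be a non-negative sequence.
\begin{enumerate}
\item[(i)] Let $T\ge1$ and $a,b>0$. Suppose that $x_{n+1}\le(1-1/T)x_n-a$ whenever $x_n>b$. Then $x_n\le b$ for some $n\le1+T\log(1+x_0/(aT))$.
\item[(ii)] If $x_0\le1$ and $x_{n+1}\le x_n^2/2$ for all $n$, then $x_n\le2\cdot2^{-2^n}$.
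\end{enumerate}
\end{lemma}
\begin{proof}
If $x_0,\dots,x_n$ all exceed $b$, then $aT<x_n+aT\le e^{-n/T}(x_0+aT)$. This gives (i). Part (ii) follows from $x_{n+1}/2\le(x_n/2)^2$.
\end{proof}

For an accuracy $0<\eps\le1/N$, put
\[
\beta=Nw,\qquad B=\beta H=\frac N{1-\g},\qquad \Lambda=\log_2\log_2\frac2{N\eps}.
\]

\begin{theorem}\label{t:count}
Let the rewards lie in $[0,1]$ and let $\widehat Q=0$. Then M-SOVI reaches $\|Q_n-Q'\|\le\eps$ within
\[
4H\log\Big(1+\frac{2\beta}{\log(1+B)}\Big)+\Lambda+3\ \le\ \frac{8B}{\log(1+B)}+\Lambda+3
\]
iterations.
\end{theorem}
\begin{proof}
Step 1 gives $Q_0\le H(w+\rho N^{-1}\log|A|)$, and \eqref{e:comp} gives $Q'\ge H\rho N^{-1}\log|A|$. So $x_0\le B$. Averaging the two bounds in \eqref{e:rec},
\[
x_{n+1}\le\Big(1-\frac1{2H}\Big)x_n-\frac12\log(1+x_n).
\]
Let $\lambda=\log(1+B)$. Then $\log(1+\sqrt B)\ge\lambda/2$ and $\sqrt B\le B/\lambda$. Apply Lemma~\ref{l:count}(i) with $T=2H$, $a=\lambda/4$ and $b=\sqrt B$. From the iterate so obtained, apply it again with $a=1/4$ and $b=1$. Each of these two stages takes at most $1+2H\log(1+2\beta/\lambda)$ iterations. By Lemma~\ref{l:count}(ii), a further $\lceil\Lambda\rceil$ iterations give $x_n\le N\eps$.
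\end{proof}

The inequality $UQ\le Q$ is preserved when $N$ increases. This allows us to remove the smoothing error during the iteration.

\begin{theorem}\label{t:anneal}
Let the rewards lie in $[0,1]$ and let $\widehat Q=0$. Put
\[
\eta=\frac{\log(1+H)}{H(1+\log|A|)},\qquad N_n=\frac{(1+\eta)^n}{w}.
\]
Use $N_0$ in Step 1 and $N_n$ in iteration $n$. Then for all $n\ge0$ and $i\in S$,
\[
0\le\max_aQ_n(i,a)-V^*(i)\le\frac{1+\log|A|}{1-\g}\,(1+\eta)^{-n}.
\]
\end{theorem}
\begin{proof}
Write $U_N$ and $Q'_N$ to show the parameter, with $N=\infty$ for the exact maximum. The number $g_N(Q)(i)$ is the maximum of $\sum_a\pi_a(Q(i,a)-N^{-1}\log\pi_a)$ over probability vectors $\pi$. So for $N\le N'\le\infty$ we have $0\le g_N-g_{N'}\le(1/N-1/N')\log|A|$. By \eqref{e:comp},
\begin{equation}\label{e:bias}
0\le Q'_N-Q'_{N'}\le H(1/N-1/N')\log|A|.
\end{equation}
Since $U_{N_{n+1}}\le U_{N_n}$, Lemma~\ref{l:mono} gives $U_{N_n}Q_n\le Q_n$ for all $n$.

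Let $\xi_n=N_n\|Q_n-Q'_{N_n}\|$. As in the previous proof, $\xi_0\le N_0wH=H$. If $\xi_n\le H$, then Lemma~\ref{l:key} and \eqref{e:bias} give
\[
\xi_{n+1}\le(1+\eta)\big(H-\log(1+H)\big)+\eta H\log|A|\le H.
\]
Using \eqref{e:bias} once more, $0\le Q_n-Q'_\infty\le H(1+\log|A|)/N_n$. Finally, $V=\max_aQ'_\infty(\cdot,a)$ satisfies $V=w\mathcal TV+(1-w)V$, where $\mathcal T$ is the Bellman operator. Hence $V=V^*$.
\end{proof}

\begin{remark}
For $w=1$ and a fixed action set, this bound falls by a constant factor every $O(H/\log H)$ iterations. The bound $\g^n$ for value iteration and policy iteration needs order $H$ iterations to do so.
\end{remark}

\section{Comparison with G-SOVI}
We compare the two algorithms through their worst cases. In this section, $Q_n$ denotes the G-SOVI iterates \eqref{e:gsovi}, and the lemmas again use the scaled form \eqref{e:scaled}. Write $\pi_n=\pi_{Q_n}$ and $\pi_nQ(i)=\sum_a\pi_n(a|i)Q(i,a)$. Put
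\begin{equation}\label{e:V}
V'=g(Q'),\qquad V_{n+1}=g(Q_n)+\pi_n(Q_{n+1}-Q_n)=\pi_n(Q_{n+1}-\log\pi_n).
\end{equation}
Then \eqref{e:gsovi} says that $Q_{n+1}=r+\rho qV_{n+1}$. We use two consequences. First, $Q_{n+1}$ depends on $Q_n$ only through $\pi_n$. Second, adding a constant to all rewards shifts $Q'$ and every $Q_n$ with $n\ge1$ by a common constant, so it does not change $x_n$ for $n\ge1$. These facts and the next lemma remain valid when the action set depends on the state.

\begin{lemma}\label{l:add}
Let $\psi(x)=x-1+e^{-x}$. For $n\ge1$ we have $0\le V'-V_{n+1}\le\psi(x_n)$, and so $x_{n+1}\le\rho\,\psi(x_n)$.
\end{lemma}
\begin{proof}
For $n\ge1$, Lemma~\ref{l:sand} gives
\[
UQ_n\ge UQ_{n-1}+J(Q_{n-1})(Q_n-Q_{n-1})=Q_n.
\]
Hence $Q_n\le Q'$ for all $n\ge1$. By convexity of $g$, $V_{n+1}\le g(Q_{n+1})\le V'$.

Put $x=x_n$, $J=J(Q_n)$, $h=Q'-Q_n$, $\delta=UQ_n-Q_n\ge0$ and $v=V'-g(Q_n)=\log(\pi_ne^h)$. The entries of $h$, of $v$ and of $h-\delta=\rho qv$ lie in $[0,x]$. The function $f(t)=e^{-x}(e^t-1)$ is convex, vanishes at $0$ and has slope at most $1$ on $[0,x]$. It also satisfies $\pi_nf(h)=f(v)$. Therefore
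\[
Jf(h)=\rho qf(v)\ge f(\rho qv)=f(h-\delta)\ge f(h)-\delta.
\]
Since $(I-J)^{-1}\ge0$, we get $Q_{n+1}-Q_n=(I-J)^{-1}\delta\ge f(h)$. By \eqref{e:V},
\[
V'-V_{n+1}\le v-f(v)\le x-f(x)=\psi(x).\qedhere
\]
\end{proof}

The following reduction trades the size of the rewards for the length of the horizon.

\begin{lemma}\label{l:wait}
Let $2\le H'\le H$. For every MDP with horizon $H'$ and rewards in $[0,\beta']$, there is an MDP with horizon $H$ and rewards in $[0,\beta'H'/H]$ on which G-SOVI, started from $0$, has the same errors $x_n$ for $n\ge1$.
\end{lemma}
\begin{proof}
Let $\rho'=1-1/H'$, $\alpha=H'/H$ and $\theta=\alpha\rho'/\rho\in(0,1]$. Then $\rho(1-\theta)=1-\alpha$. Add a waiting state for each pair $(i,a)$. Action $a$ in state $i$, and every action in the waiting state of $(i,a)$, pays $\alpha r(i,a)$. It moves according to $q(\cdot|i,a)$ with probability $\theta$, and to that waiting state otherwise.

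By shifting the rewards, we may replace $g$ by $g-\log|A|$ in both MDPs. Consider the vectors that take a common value on $(i,a)$ and on all actions of its waiting state. The new iterates and the new fixed point lie in this subspace, because those actions have identical rewards and transitions. On the subspace,
\[
Q-U_{\rm new}Q=\alpha\,(Q-U_{\rm old}Q).
\]
A constant factor changes neither the root nor the Newton-Raphson iterates.
\end{proof}

We now construct a deterministic MDP with $K$ levels on which G-SOVI settles only one level per iteration. Let $\rho\ge1/2$ and $K\ge2$. For $0\le i\le K$, put $\ell_i=200\,\rho^{2(i-K)}$. Then $\ell_i\ge200$ and $\ell_{i+1}=\rho^2\ell_i\ge\ell_i/4$. The states are $X_0,\dots,X_K$ and $Y_1,\dots,Y_K$, and the subscript is called the level. For $0\le k<t\le K$, define
\[
E(k,t)=\sum_{i=k}^{t-1}\ell_i\Big(1+\frac1{i-k+1}\Big),\qquad W_k(X_t)=E(k,t),\qquad W_k(Y_t)=E(k,t)-\frac{\ell_{t-1}}8.
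\]
Set $W_k=0$ on all states of level at most $k$. We will show that $W_k$ is within $1$ of the error after $k$ iterations.

A state $s$ of level $t\ge1$ has actions $a=0,\dots,t-1$. Action $a$ leads to $s_a=X_a$, except that action $t-1$ in $X_t$ leads to $Y_t$. The rewards are
\[
r(s,a)=-W_{a+1}(s)-\kappa_s,\qquad \kappa_s=\log\sum_{a=0}^{t-1}e^{-W_{a+1}(s)}.
\]
The state $X_0$ has a single action, a loop with reward $0$. Since $g(r)=0$, we have $Q'=r$ and $V'=0$.

\begin{lemma}\label{l:margin}
Let $s$ have level $t$ and let $0\le k<t$. Then
\begin{align}
\ell_k&\le W_k(s)-W_{k+1}(s)\le2\ell_k,\label{e:inc}\\
\ell_k/8&\le W_k(s)-W_{k+1}(s)-\rho W_k(s_k)\le2\ell_k.\label{e:res}
\end{align}
Moreover, the margins $\Delta_a=W_{a+1}(s)+\rho W_k(s_a)-W_{k+1}(s)-\rho W_k(s_k)$ satisfy
\begin{equation}\label{e:leak}
\sum_{a\ne k}e^{-\Delta_a}\le9e^{-\ell_k/8}.
\end{equation}
\end{lemma}
\begin{proof}
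For $k\le t-2$, the difference in \eqref{e:inc} equals $2\ell_k-\sum_{d=1}^{t-1-k}\frac{\ell_{k+d}}{d(d+1)}$. For $k=t-1$, it equals $2\ell_k$ at $X_t$ and $15\ell_k/8$ at $Y_t$. This proves \eqref{e:inc}. We have $W_k(s_k)=0$ unless $s=X_{k+1}$, and in that case $W_k(s_k)=15\ell_k/8$. This proves \eqref{e:res}.

If $a<k$, then $W_k(s_a)=0$, and \eqref{e:inc} and \eqref{e:res} give
\[
\Delta_a\ge\ell_k/8+200(k-1-a).
\]
Now let $a>k$, so that $W_k(s_k)=0$. Shifting the index of summation gives
\begin{equation}\label{e:split}
E(k+1,t)=\rho^2E(k,a)+\sum_{i=a+1}^{t-1}\ell_i\Big(1+\frac1{i-k}\Big).
\end{equation}
Put $\Gamma=(\rho-\rho^2)E(k,a)$. Since $E(k,a)\ge(\ell_k-\ell_a)/(1-\rho^2)$, we have $\Gamma\ge(\ell_k-\ell_a)/3$.

Suppose first that $a\le t-2$, and let $m=\min\{a-k,\,t-1-a\}\ge1$. By \eqref{e:split},
\[
\Delta_a=\Gamma+\sum_{d=1}^{t-1-a}\ell_{a+d}\Big(\frac1d-\frac1{d+a-k}\Big)
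\ge\Gamma+\frac{\ell_{a+1}}2+\sum_{d=2}^m\frac{100}d
\ge\frac{\ell_k}8+2\log\frac{m+1}2.
\]
Suppose next that $a=t-1$. If $s=Y_t$, then \eqref{e:split} gives $\Delta_a=\Gamma+\ell_a/8$. If $s=X_t$, then $W_k(Y_t)\ge E(k,a)+7\ell_a/8$ gives $\Delta_a\ge\Gamma+7\ell_a/16$. In both cases, $\Delta_a\ge\ell_k/8$.

Each value of $m$ arises from at most two actions. So the sum in \eqref{e:leak} is at most
\[
e^{-\ell_k/8}\Big(2+2\sum_{m\ge1}\frac4{(m+1)^2}+1\Big)\le9e^{-\ell_k/8}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:slow}
For every $H\ge2$ and every integer $K\ge2$, there is a deterministic MDP with horizon $H$, the same action set in all states and rewards in $[0,600e^{4K/H}]$ on which G-SOVI, started from $0$, has $x_{K-1}>1$.
\end{lemma}
\begin{proof}
\emph{Step 1: the error follows $W_k$.} In the MDP above, start from $Q_0=r+\rho qV_0$ with $V_0=-W_0$. Let $z_k=V'-V_k=-V_k$, so that
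\[
Q_k(s,a)=-W_{a+1}(s)-\kappa_s-\rho z_k(s_a).
\]
We prove by induction that $\|z_k-W_k\|\le1$ for $0\le k\le K$. This is clear for $k=0$. Assume it for some $k<K$. Put $\omega=\|z_{k+1}-W_{k+1}\|$ and $u=z_k-z_{k+1}$. By \eqref{e:inc}, we have $\|u\|\le1+2\ell_k+\omega$ and $0\le\kappa_s\le2e^{-200}$.

The states of level at most $k$ form a closed sub-MDP, on which $|Q_k-Q'|\le1$. If $k\ge1$, Lemma~\ref{l:add} applied to this sub-MDP gives $|z_{k+1}|\le\psi(1)=1/e$ on it. The same bound holds for $k=0$, because $z_1(X_0)=0$.

Let $s$ have level greater than $k$. By \eqref{e:leak} and the induction hypothesis,
\begin{equation}\label{e:nu}
\sum_{a\ne k}\frac{\pi_k(a|s)}{\pi_k(k|s)}\le\nu_k:=9e^{2-\ell_k/8},\qquad\text{so that}\qquad 0\le-\log\pi_k(k|s)\le\nu_k.
\end{equation}
Substituting $g(Q_k)(s)=Q_k(s,k)-\log\pi_k(k|s)$ into \eqref{e:V} gives
\[
z_{k+1}(s)-W_{k+1}(s)=\rho z_{k+1}(s_k)+\kappa_s+\log\pi_k(k|s)+\rho\sum_{a\ne k}\pi_k(a|s)\big(u(s_k)-u(s_a)\big).
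\]
The last three terms have total size at most $2e^{-200}+\nu_k(3+4\ell_k+2\omega)$. Since $\ell_k\ge200$, this is at most $(1+\omega)/100$. Thus
\begin{equation}\label{e:dev}
|z_{k+1}(s)-W_{k+1}(s)|\le|z_{k+1}(s_k)|+(1+\omega)/100.
\end{equation}
If $s\ne X_{k+1}$, then $s_k=X_k$ and $|z_{k+1}(s_k)|\le1/e$. If $s=X_{k+1}$, then $s_k=Y_{k+1}$, where $W_{k+1}$ vanishes, and we apply \eqref{e:dev} a second time. Altogether, $\omega\le1/e+(1+\omega)/50$. Hence $\omega\le1$, and the induction is complete.

The last action of $X_K$ now shows that
\[
x_{K-1}\ge\rho\,z_{K-1}(Y_K)\ge\tfrac12\big(\tfrac{15}8\ell_{K-1}-1\big)>1.
\]

\emph{Step 2: bounded rewards and zero start.} Let $d=g(Q_0)-V_0$. Then $d(X_0)=0$, and in every other state,
\[
d(s)=W_0(s)-W_1(s)-\rho W_0(s_0)-\kappa_s-\log\pi_0(0|s).
\]
By \eqref{e:res} and \eqref{e:nu}, $0\le d\le3\ell_0$. Since $\log(1/\rho)\le2/H$, we have $3\ell_0\le600e^{4K/H}$. For a policy $\mu$ with positive entries, define
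\[
U^\mu Q(s,a)=d(s)+\rho\log\sum_b\mu(b|s_a)e^{Q(s_a,b)}.
\]
The translation $\widetilde Q(s,a)=Q(s,a)-V_0(s)-\log\pi_0(a|s)$ carries $U$ to $U^{\pi_0}$. The point $\widetilde Q=0$ corresponds to a vector $Q$ with $\pi_Q=\pi_0$. So the Newton-Raphson method for $U^{\pi_0}$, started from $0$, has the errors of Step 1 for all $n\ge1$.

The fixed point of $U^\mu$ and each Newton-Raphson iterate are continuous in $\mu$. Hence $x_{K-1}>1$ also holds for some $\mu$ with positive rational entries. Let $M$ be a common denominator of these entries. Replace each action $a$ in $s$ by $M\mu(a|s)$ copies, each with reward $d(s)$. Every state now has $M$ actions. The G-SOVI iterates from $0$ are constant over copies, and on such vectors the operator of this MDP is $U^\mu+\rho\log M$. The added constant does not change $x_{K-1}$.
\end{proof}

\begin{theorem}\label{t:gsovi}
Let $w\ge1$, $\rho\ge1/2$, $N\ge1-\g$ and $0<\eps\le1/N$. Consider all finite MDPs with discount factor $\g$, rewards in $[0,1]$ and $w^*\ge w$. Let $G$ be the least $n\ge1$ such that G-SOVI, started from $0$, has $\|Q_n-Q'\|\le\eps$ on all of them. Then there are absolute constants $c_1,c_2>0$ such that
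\[
c_1\big(H\log(1+\beta)+\Lambda\big)\ \le\ G\ \le\ c_2\big(H\log(1+\beta)+\Lambda\big).
\]
\end{theorem}
\begin{proof}
For $w\ge1$, every kernel $q$ arises in \eqref{e:q}, from $p(j|i,a)=(\rho q(j|i,a)+(w-1)\one\{j=i\})/(w\g)$. In scaled form, the class therefore consists of all MDPs with horizon $H$ and rewards in $[0,\beta]$, and the target is $x_n\le N\eps$. By Lemma~\ref{l:add}, $x_n$ is non-increasing for $n\ge1$. Also $B\ge1$, so that $H\log(1+\beta)\ge H\log(1+1/H)\ge\log2$.

\emph{Upper bound.} The policy $\pi_0$ is uniform, so $Q_1\ge H\rho\log|A|$. Since $Q_1\le Q'\le H(\beta+\rho\log|A|)$, we have $x_1\le B$. By Lemma~\ref{l:add}, $x_{n+1}\le x_n^2/2$ for $n\ge1$, and $x_{n+1}\le\rho x_n-1/4$ when $x_n>1$. Lemma~\ref{l:count} gives $G\le H\log(1+4\beta)+\Lambda+3$, which has the required order.

\emph{Lower bound, first term.} Let $2\le H'\le H$. By Lemmas~\ref{l:wait} and~\ref{l:slow}, $G\ge K$ for every integer $K\ge2$ with $600H'e^{4K/H'}\le B$. Since $G\ge1$ and $\max\{1,\lfloor t\rfloor\}\ge t/2$ for all real $t$,
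\[
G\ge\frac{H'}8\log\frac{B}{600H'}.
\]
If $\beta\ge10^6$, take $H'=H$. Then $\beta/600\ge\sqrt{1+\beta}$, so $G\ge\frac H{16}\log(1+\beta)$. If $\beta<10^6$ and $B\ge2\cdot10^6$, take $H'=B/10^6$, which gives $G\ge B/(2\cdot10^6)$. If $B<2\cdot10^6$, this last inequality follows from $G\ge1$. As $B\ge H\log(1+\beta)$, in all cases
\[
G\ge\frac{H\log(1+\beta)}{2\cdot10^6}.
\]

\emph{Lower bound, second term.} Since $B\ge1$, Lemma~\ref{l:wait} allows us to use discount factor $1/2$ and rewards in $[0,1/2]$. Take two states and two actions. State $0$ is absorbing with reward $0$. In state $1$ both actions pay $1/2$; one stays and the other moves to state $0$. Shift the rewards so that $g$ becomes $g-\log2$. Start from $Q(0,\cdot)=0$ and $Q(1,\cdot)=1/2$, which has the same policy as the zero vector. Only the value $1/2+t_n$ of staying then changes, and $t_n$ is the Newton-Raphson sequence from $t_0=0$ for
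\[
F(t)=\tfrac14+\tfrac12\log\tfrac{1+e^t}2-t.
\]
This function is convex and decreasing, with a root $t'\in[1/4,1/2]$, so $t_n$ increases to $t'$. On $[0,1/2]$ we have $|F'|\le1$ and $F''\ge1/10$. Taylor's formula gives $t'-t_{n+1}\ge(t'-t_n)^2/20$, and hence $x_n\ge20\cdot80^{-2^n}$. It follows that $G\ge\Lambda-3$. Since $G\ge1$, we get $G\ge\Lambda/4$. Averaging the two lower bounds completes the proof.
\end{proof}

\begin{remark}
Take $w=1$ and $1-\g\le N\le1$, and recall that $B=N/(1-\g)$. In the worst case G-SOVI needs $\Theta(B+\Lambda)$ iterations, while M-SOVI needs $O(B/\log(1+B)+\Lambda)$. For $\eps=1/N$, the ratio of the two counts tends to infinity with $B$.
\end{remark}

\begin{remark}
The comparison concerns worst cases and does not hold on each individual MDP. For instance, G-SOVI solves the two-state example of Theorem~\ref{t:main} in one step. Running both algorithms side by side doubles the cost of an iteration, attains the smaller of the two errors, and encloses $Q'$ between the two iterates for every $n\ge1$.
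\end{remark}

\section{Conclusion}
Writing the smoothed Bellman equation in exponential variables gives a globally convergent second order method whose constant does not depend on the discount factor. We computed its exact worst-case error and showed how to make it converge to the unsmoothed optimal value function. We also determined the worst-case iteration count of G-SOVI up to absolute constants, which proves that the new method is faster by an unbounded, logarithmic factor. The lower bound uses a large action set, and we do not know whether it holds with two actions. A numerical comparison of the two methods on typical MDPs is left for future work.

\end{document}
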